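# How Many Supports Must Be Counted to Mine Polynomial Itemsets?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The approximating representation of Jaroszewicz and Korzeń is obtained by counting the support of every frequent polynomial itemset and of a border around them. We ask how many counts are really needed. For a fixed number $r\ge2$ of numerical attributes, a collection of at most $K$ frequent polynomial itemsets can be identified exactly with $O\big((K\log^2K)^{(r-1)/(r+1)}\big)$ counts in $O(\log K)$ scans. Every deterministic algorithm needs this many counts in the worst case, up to a constant factor. Here a count returns an exact real number, and other computation is not charged. We also determine the optimal order for itemsets of length at most $r$ over $n$ attributes, when $K$ is at least a sufficiently large constant times $\binom nr$. Algorithms which only learn whether an itemset is frequent need $\Omega(K^{(r-1)/r})$ tests. The main tool is a procedure for finding the integer points in a sublevel set of a convex function in fixed dimension.

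## 1 Introduction and notation

Polynomial itemsets [11] extend frequent itemset mining to numerical data without discretization. Jaroszewicz and Korzeń [12] showed that the frequent ones, together with an extended border, allow supports of smooth functions to be approximated with an error bound. Their `PolyApriori` algorithm counts all of these itemsets, using one round of scans per degree.

For ordinary itemsets much of such work is unavoidable. Mannila and Toivonen [15] proved that an algorithm which only tests frequency must test the whole border. Deduction rules [9] save further counts by using the values of supports. Polynomial itemsets have additional structure, since their exponents can be averaged. This paper determines how much that structure saves.

Let $D$ be a dataset of $N$ transactions over attributes $H=\{X_1,\dots,X_n\}$ with values in $[-1,1]$. We identify the polynomial itemset $X_1^{\alpha_1}\cdots X_n^{\alpha_n}$ with $\alpha\in\mathbb N^n$. Its *base* is the set of attributes with positive exponent, its *length* is the size of the base, and its *degree* is $|\alpha|=\sum\alpha_i$. Its *absolute support* is
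$$s(\alpha)=\sum_{t\in D}\prod_i|t.X_i|^{\alpha_i},\qquad 0^0=1,$$
and its *support* is the same sum without absolute values. An itemset is *frequent* if $s(\alpha)\ge\varepsilon$. Fix $2\le r\le n$, the parameter $\max_r$ of [12], and let $\mathcal F$ be the collection of frequent itemsets of length at most $r$. We assume that $\mathcal F$ is finite.

An algorithm is given $n,r,N,\varepsilon$ and must output $\mathcal F$. It reaches the data only through *counts*, each of which returns the exact support and absolute support of one itemset. A *scan* is a batch of counts chosen together. Algorithms are deterministic, and only counts and scans are charged. For a bound $K\ge|\mathcal F|$ we write
$$b=\binom nr,\qquad \bar K=K/b,\qquad \theta=\frac{r-1}{r+1}.$$
Implied constants depend only on $r$, or on $d$ in statements about $\mathbb R^d$.

We show that, once $\bar K$ exceeds a constant, the worst-case number of counts is
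$$\Theta\big(b\,(\bar K\log^2\bar K)^{\theta}\big).$$
For two attributes this is $K^{1/3}\log^{2/3}K$, whereas `PolyApriori` counts more than $|\mathcal F|$ itemsets. The supports that were not counted can afterwards be interpolated to high accuracy.

The exponent $\theta$ is the one in Andrews' bound on the number of vertices of a lattice polytope [3]. The closest algorithmic result we know is due to Har-Peled, Jones and Rahul [10]. In dimensions $d=2,3$ their method classifies the $m$ points of a grid against a convex body with $O(m^{(d-1)/(d+1)}\log m)$ calls to a separation oracle at real points. Theorem 3.1 below works in every fixed dimension, uses only function values at integer points, and has no logarithmic factor.

Its proof draws on Lenstra's recursion on flat bodies [14], which was carried out with integer evaluations in [17]. It also uses hierarchies of Macbeath regions [1, 4], and the combination of those regions with flatness in [7]. Dyadic boxes were used to bound the integer hull of a hyperbola in [2]. Our lower bound rests on an $r$-dimensional relative of the result of Balog and Bárány [5] that the integer hull of $\{xy\ge M\}$ has order $M^{1/3}\log M$ vertices.

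## 2 Convexity of absolute support

In this section we describe the collections that can be frequent. The formula for $s$ makes sense for all real $\alpha\ge0$.

**LEMMA 2.1.** *The function $s$ is convex, and nonincreasing in each exponent.*

*Proof.* Consider one transaction, and the face of the orthant on which the exponents of its zero entries vanish. Its contribution to $s$ is the exponential of a linear function on this face, and zero off the face. Such a function is convex. Monotonicity follows from $|t.X_i|\le1$. ∎

**THEOREM 2.2.** *Let $n=r$. A nonempty, finite, downward closed set $\mathcal F\subseteq\mathbb N^r$ is the frequent collection of some dataset if and only if it is disjoint from $P=\operatorname{conv}(\mathbb N^r\setminus\mathcal F)$. One can always take $\varepsilon=1$.*

*Proof.* Necessity follows from Lemma 2.1. Conversely, $P$ is a polyhedron closed under adding nonnegative vectors. So for each $\alpha\in\mathcal F$ there is $y\ge0$ with $y\cdot\beta\ge y\cdot\alpha+1$ for all $\beta\in P$. Put $\lceil e^{Ty\cdot\alpha}\rceil$ copies of the transaction $(e^{-Ty_i})_i$ into $D$. Then $s\ge1$ on $\mathcal F$, and $s\le2|\mathcal F|e^{-T}<1$ on $P$ for large $T$. ∎

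In algebraic terms, the infrequent itemsets are the monomials of an integrally closed ideal; see [16] for two variables. This restriction is not enough to reach our bound if the values of the supports are ignored.

**COROLLARY 2.3.** *Let $n=r$. An algorithm which only learns whether an itemset is frequent needs $\Omega(K^{(r-1)/r})$ tests in the worst case.*

*Proof.* By Theorem 2.2, the set $\{|\alpha|\le k\}$ is a frequent collection, and it remains one when any single itemset of degree $k\ge1$ is removed. Padding with zero transactions gives all these datasets the same size. Hence all $\binom{k+r-1}{r-1}$ itemsets of degree $k$ must be tested. Take the largest $k$ with $\binom{k+r}{r}\le K$. ∎

**EXAMPLE 2.4.** Let $D$ consist of the transaction $(\frac12,\frac12)$ and let $\varepsilon=2^{-k}$, so that $\mathcal F=\{|\alpha|\le k\}$. Four counts certify this. The values $s(k+1,0)=s(0,k+1)=\varepsilon/2$ make every itemset of degree $k+1$ infrequent, by convexity. The values $s(k,0)=s(k-1,1)=\varepsilon$ show that the convex sequence $s(k-i,i)$ never decreases, so every itemset of degree $k$ is frequent. The second deduction cannot be made from yes/no answers. ∎

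## 3 Mining with few counts

The algorithm is built on the following general result.

**THEOREM 3.1.** *Let $B$ be the set of integer points of a polytope in $\mathbb R^d$, with $m=|B|\ge2$, and let $g$ be convex on $\operatorname{conv}B$. The set $\{\alpha\in B:g(\alpha)<\varepsilon\}$ can be found by evaluating $g$ at $O(m^{(d-1)/(d+1)})$ points of $B$ if $d\ge2$, and at $O(\log m)$ points if $d=1$. The evaluations can be made in $O(\log m)$ batches.*

The proof is given in Appendix A. It explores the sublevel set from the inside outwards. A region with a fine enough supply of integer points costs a constant number of evaluations. Any other region meets only a few lattice hyperplanes and is passed to the lower-dimensional procedure.

The frequent collection may have long thin arms, so we do not apply the theorem to one bounding box. Fix a base $I$ with $d\le r$ attributes. For $j\in\mathbb N^d$, let $B_j$ be the box of itemsets on this base with $2^{j_i}\le\alpha_i<2^{j_i+1}$ for all $i$. It has $2^{|j|}$ elements, and its *corner* is $2^j=(2^{j_1},\dots,2^{j_d})$. Write $\mathbf 1=(1,\dots,1)$. The algorithm is shown in Figure 1.

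```
Input:  dataset D, minimum support ε, maximum length r
Output: the collection F

1: output the constant itemset if N ≥ ε
2: for all nonempty bases I with |I| ≤ r, in parallel, do
3:    find the frequent corners 2^j by levelwise search on j
4:    for all j such that 2^j is frequent, in parallel, do
5:       if 2^(j+(1,...,1)) is frequent then output B_j
6:       else apply Theorem 3.1 to s on B_j, output the frequent part
7:    end for
8: end for
```

Figure 1: The `ConvexMine` algorithm

**THEOREM 3.2.** *If $|\mathcal F|\le K$ and $\bar K\ge2$, then* `ConvexMine` *finds $\mathcal F$ with $O\big(b(\bar K\log^2\bar K)^\theta\big)$ counts in $O(\log K)$ scans.*

*Proof.* Correctness follows from Lemma 2.1. Let $K_I$ be the number of frequent itemsets with base $I$, and put $L_I=\ln(K_I+e^r)$. There are between $b$ and $2^rb$ bases, and $\ln^px$ is concave for $x\ge e^r$ and $1\le p\le r$. Jensen's inequality therefore gives
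$$\sum_IL_I^p=O(b\log^p\bar K),\qquad 1\le p\le r.\tag{3.1}$$

If the corner $2^j$ is frequent, then $2^{|j|}\le K_I$. So step 3 takes $O(\log K)$ scans and $O(L_I^r)$ counts for base $I$. In total this is $O(b\log^r\bar K)$ counts, which is within the claimed bound.

Call a box *mixed* if it reaches step 6. Each ray $j^0+\mathbb N\mathbf 1$, where $j^0$ has a zero coordinate, contains the index of at most one mixed box. It contains one only if $2^{|j^0|}\le K_I$. So base $I$ has $O(L_I^{r-1})$ mixed boxes, and there are $O(b\log^{r-1}\bar K)$ altogether.

If $B_j$ is mixed and $j'_i=\max(j_i-1,0)$, then all of $B_{j'}$ is frequent. The map $j\mapsto j'$ is at most $2^r$-to-one, and $|B_j|\le2^r|B_{j'}|$. Hence the mixed boxes contain at most $4^rK$ itemsets in total.

By Theorem 3.1, a mixed box costs $O(|B_j|^\theta)$ counts and $O(\log K)$ scans. By Hölder's inequality the total number of counts is
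$$O\Big(K^\theta\,(b\log^{r-1}\bar K)^{1-\theta}\Big).$$
Since $(r-1)(1-\theta)=2\theta$, the result follows. ∎

The algorithm does not need to know $K$. A maximum degree can also be imposed: treat itemsets of larger degree as infrequent, and intersect each box with the corresponding simplex.

## 4 A matching lower bound

We first show that an itemset lying exactly at the threshold may have to be counted individually.

**LEMMA 4.1.** *Suppose that $D$ has nonnegative entries and contains all points of a grid $G^n$, where $G\subset(0,1)$ and $|G|=q$. Suppose that $\mathcal F$ contains $q$ nonconstant itemsets with $s(\alpha)=\varepsilon$. Then an algorithm which is correct on all datasets with at most $|\mathcal F|$ frequent itemsets makes at least $q$ counts on $D$.*

*Proof.* Otherwise one of these itemsets, say $\alpha$, is not counted. Let $\mathcal A$ consist of $\alpha$ and the nonconstant itemsets which are counted, so $|\mathcal A|\le q$. Regard $(s(\beta))_{\beta\in\mathcal A}$ as a function of the entries of the grid transactions. We claim that its Jacobian has rank $|\mathcal A|$.

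If not, some nonzero polynomial $\sum_{\beta\in\mathcal A}c_\beta x^\beta$ has zero gradient on $G^n$. Applying $\sum_ix_i\partial_i$ shows that $\sum_\beta|\beta|c_\beta x^\beta$ vanishes on $G^n$. This is a nonzero polynomial with at most $q$ terms. By Descartes' rule of signs, such a polynomial in one variable has fewer than $q$ positive roots. Induction on the number of variables shows that it cannot vanish on $G^n$, which proves the claim.

Consequently an arbitrarily small change of the grid transactions lowers $s(\alpha)$ and preserves every answer that the algorithm received. There are finitely many minimal infrequent itemsets, so a small change creates no new frequent ones. The algorithm is wrong on the changed dataset. ∎

It remains to place many itemsets at the threshold while keeping $\mathcal F$ small. Let $M$ be a large power of two. Call a box $\prod_{i\le r}[a_i,2a_i)$ *admissible* if the $a_i$ are powers of two with $\prod a_i=M$ and $a_i\ge M^{1/(r+1)}\ln^2M$. The number $\nu$ of admissible boxes is $\Theta(\log^{r-1}M)$.

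**LEMMA 4.2.** *The union of the admissible boxes contains a set $\mathcal T_0$ of $\Omega(\nu M^\theta)$ integer points such that $\sum_i\beta_i/\alpha_i>r$ for all distinct $\alpha,\beta\in\mathcal T_0$.*

The proof is given in Appendix B.

**THEOREM 4.3.** *There is a constant $C_r$ such that the following holds whenever $\bar K\ge C_r$ and $0<\sigma<1$. For all sufficiently large $N$ there is a dataset with at most $K$ frequent itemsets at minimum support $\varepsilon=\sigma N$, on which every correct algorithm makes $\Omega\big(b(\bar K\log^2\bar K)^\theta\big)$ counts. This remains true if the algorithm is told $K$.*

*Proof.* Place a copy of $\mathcal T_0$ on each of the $b$ bases of size $r$. Let $\mathcal T$ be the resulting set of itemsets, and $q=|\mathcal T|$. For $\alpha\in\mathcal T$ define $\ell_\alpha(\beta)=\sum_{i:\alpha_i>0}\beta_i/\alpha_i$ if the base of $\beta$ is contained in that of $\alpha$, and $\ell_\alpha(\beta)=\infty$ otherwise. Then $\ell_\alpha(\alpha)=r$, and $\ell_\alpha(\beta)>r$ for all other $\beta\in\mathcal T$.

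For large $T$ we build a dataset $D_T$ with absolute support function $s_T$. It contains a grid $G^n$ with $|G|=q$ and $G\subset(0,e^{-2rT})$. For each $\alpha\in\mathcal T$ it also contains one transaction with entries $\exp(-(T+\tau_\alpha)/\alpha_i)$ on the base of $\alpha$ and zeros elsewhere, where $\tau_\alpha\in[0,1]$. This transaction contributes $\exp(-(T+\tau_\alpha)\ell_\alpha(\beta))$ to $s_T(\beta)$. Thus for $\beta\in\mathcal T$,
$$e^{rT}s_T(\beta)=e^{-r\tau_\beta}+\xi_\beta(\tau),$$
where $\xi_\beta\ge0$ is continuous and tends to zero uniformly as $T\to\infty$.

For all $T$ beyond some $T_0$, the map $\tau\mapsto\big(-\frac1r\ln(1-\xi_\beta(\tau))\big)_\beta$ sends $[0,1]^{\mathcal T}$ into itself. By Brouwer's theorem it has a fixed point. With this choice, $s_T=e^{-rT}$ on $\mathcal T$.

If $\beta\ne0$ and $\ell_\alpha(\beta)>2r$ for all $\alpha\in\mathcal T$, then $s_T(\beta)\le(q+q^n)e^{-2rT}$. This is less than $e^{-rT}$ after increasing $T_0$. So every itemset with $s_T(\beta)\ge e^{-rT}$ satisfies $\beta\le2r\alpha$ coordinatewise for some $\alpha\in\mathcal T$. Such itemsets lie in $b\nu$ boxes of the form $\prod[0,4ra_i]$, and their number is $O(b\nu M)$.

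We now adjust the threshold. Put $N_1=\lceil\sigma N\rceil-1$ and $\mu=\lceil e^{rT_0}\rceil$. Define $T$ by $\mu e^{-rT}=\sigma N-N_1$. The right-hand side lies in $(0,1]$, so $T\ge T_0$. Let $D$ consist of $\mu$ copies of $D_T$, of $N_1$ transactions $(1,\dots,1)$, and of enough zero transactions to reach size $N$. This is possible for large $N$. For $\beta\ne0$ we have
$$s(\beta)-\sigma N=\mu\big(s_T(\beta)-e^{-rT}\big).$$
So $|\mathcal F|=O(b\nu M)$, and Lemma 4.1 forces $q=\Omega(b\nu M^\theta)$ counts.

Choose $M$ as large as possible so that this bound on $|\mathcal F|$ is at most $K$. Then $\nu M=\Theta(\bar K)$ and $\nu=\Theta(\log^{r-1}\bar K)$. Hence $\nu M^\theta=(\nu M)^\theta\nu^{1-\theta}=\Theta\big((\bar K\log^2\bar K)^\theta\big)$. ∎

## 5 Application to approximating representations

The estimates of [12] use the supports of the frequent itemsets, most of which `ConvexMine` need not count. They can be recovered by piecewise interpolation. The underlying phenomenon is familiar from the low numerical rank of positive definite Hankel matrices [8].

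**THEOREM 5.1.** *Fix a base of size at most $r$, an integer $k\ge2$ and $0<\delta\le\frac12$. One scan with $O(\log^rk\,\log^r(1/\delta))$ counts determines, to within $\delta N$, the support and absolute support of every itemset on this base with exponents at most $k$.*

*Proof.* Let $p=r+\lceil\log_2(1/\delta)\rceil$. Split $\{1,\dots,k\}$ into $O(\log k)$ classes, each of one parity and contained in an interval $[a,3a/2]$. Choose $p$ nodes in each class, or all its elements if there are fewer. Count the itemsets all of whose exponents are nodes.

For $y\ge0$, polynomial interpolation of $z\mapsto e^{-yz}$ at $p$ nodes in $[a,3a/2]$ has error at most
$$(a/2)^p\,y^pe^{-ya}/p!\le2^{-p}$$
on that interval. On a class, $x^z$ equals $|x|^z$ up to a fixed sign. So both functions of $z$ are interpolated with error at most $2^{-p}$, for every $x\in[-1,1]$.

On a product of classes, tensor interpolation of the contribution of one transaction therefore has error at most $(1+2^{-p})^r-1\le\delta$. Interpolation is linear, so we may sum over $t\in D$. ∎

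Frequent itemsets with base $I$ have exponents at most $K_I$. By (3.1), one further scan with $O(b\log^r\bar K\log^r(1/\delta))$ counts gives all their supports to within $\delta N$. This stays within the bound of Theorem 3.2 as long as $\log(1/\delta)\le\bar K^{\theta/(2r)}$.

Now let $f$ be a function of at most $r$ attributes whose derivatives are bounded by $M_f$, as in [12, Theorem 3.2]. Using the interpolated supports changes the Taylor estimate of its support by at most $M_f\delta N\sum_\alpha1/\alpha!\le e^rM_f\delta N$. The second error bound of that theorem, $M_f\varepsilon\sum1/\alpha!$ over the extended border, needs no further counts, because $\mathcal F$ is known exactly.

## 6 Discussion and Future Research

For fixed $r$ and $\bar K\ge C_r$, Theorems 3.2 and 4.3 determine the worst-case number of support counts up to a constant factor, including the power of the logarithm. The saving comes from the values of the supports, as Corollary 2.3 shows.

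The lower bound concerns exact mining of real-valued data, and its datasets have many itemsets exactly at the threshold. Near ties are essential to it. If exponents are at most $k$, and itemsets within $\delta N$ of the threshold may be misclassified, then Theorem 5.1 needs only polylogarithmically many counts per base. The optimal number of counts for data of bounded precision remains open.

The constants in Theorem 3.1 grow quickly with the dimension. We have not analysed the running time outside the scans, and we report no experiments. It would be useful to find a practical version for small $r$, and one whose cost adapts to the individual dataset.

## A Proof of Theorem 3.1

Let $S$ be the set to be found. For $d=1$, binary search on the sign of $g(x+1)-g(x)$ finds a minimizer, and two more binary searches find $S$. We proceed by induction. Let $d\ge2$, and put
$$\theta_d=\frac{d-1}{d+1},\qquad \phi=\max\Big\{\frac14,\frac{d-2}{d}\Big\}<\theta_d .$$

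We use three known facts about convex bodies in $\mathbb R^d$.

* *John's theorem.* Every convex body $Q$ satisfies $p+A\subseteq Q\subseteq p+dA$ for some point $p$ and some ellipsoid $A=-A$.
* *The flatness theorem* (see [13]). If a convex body contains no integer point, then some nonzero integer linear form varies by $O(1)$ on it.
* *The bound of Bárány and Larman* [6]. For a convex body $P$ of volume $V$ and $x\in P$, put $E(x)=(P-x)\cap(x-P)$ and $v(x)=\operatorname{vol}E(x)$. Then for all $t>0$,
$$\operatorname{vol}\{x\in P:v(x)\le t\}=O(V^{\theta_d}t^{1-\theta_d}).\tag{A.1}$$

The set $x+E(x)$ is the Macbeath region of $x$. We will need the standard inclusions (see [1])
$$(1-\lambda)E(x)\subseteq E(y)\subseteq(1+\lambda)E(x)\quad\text{if }y\in x+\lambda E(x),\ 0<\lambda<1.\tag{A.2}$$
The first holds because $y+(1-\lambda)E(x)\subseteq x+E(x)\subseteq P$. For the second, $x'=x-(y-x)/\lambda$ lies in $P$. So for $w\in E(y)$ we get $x\pm w/(1+\lambda)=(y\pm w+\lambda x')/(1+\lambda)\in P$.

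Let $c\le1/10$ be a sufficiently small positive constant depending on $d$. Put $\eta=c^2$ and $\kappa=2d/c$. Call a convex body $A=-A$ *fat* if $\mathbb Z^d+\eta A=\mathbb R^d$. Let $U$ be contained in a translate of a constant multiple of $A$. We make three observations.

**(a)** Suppose $A$ is fat. Then $\eta A$ contains a fundamental domain of $\mathbb Z^d$. Hence $\operatorname{vol}A\ge\eta^{-d}$, every translate of $A$ contains $\Omega(\operatorname{vol}A)$ integer points, and $U$ contains $O(\operatorname{vol}A)$ of them. Moreover $U$ has a *net*, meaning a set $Z$ of $O(1)$ integer points with $U\subseteq Z+2\eta A$. To obtain it, cover $U$ by $O(1)$ translates of $\eta A$ and round their centres.

**(b)** Suppose $A$ is not fat and $U$ is convex. Some translate of $\eta A$ has no integer point. By flatness, the integer points of $U$ lie on $O(1)$ lattice hyperplanes. By induction, $S\cap U$ can be found with $O(1+|B\cap U|^\phi)$ evaluations in $O(\log m)$ batches.

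**(c)** Suppose $E=-E$ is a convex body and $x+(1-2\eta)E\subseteq Z+2\eta E$. Only points of $Z$ in $x+E$ are needed for this inclusion. Comparing support functions shows that their convex hull contains $x+(1-4\eta)E$.

**Finding a starting point.** We maintain a polytope $Q$ with $S\subseteq Q\subseteq\operatorname{conv}B$, starting from $\operatorname{conv}B$. If $Q$ has empty interior, we finish by induction. Otherwise let $A$ be given by John's theorem. If $A$ is not fat, we finish by (b), at cost $O(m^\phi)$.

Suppose $A$ is fat, and measure distances in the norm with unit ball $A$. Take a net of $Q$, keep the set $Z$ of its points lying in $Q$, and evaluate $g$ on $Z$. Every ball of radius $2\eta$ in $Q$ meets $Z$. By (c), $\operatorname{conv}Z$ contains a ball of radius $c$. Let $\omega$ be the least number such that $\operatorname{conv}\{z\in Z:g(z)\le\omega\}$ contains a ball of radius $c$, say $o+cA$. If $\omega<\varepsilon$, we go to the next phase.

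Otherwise put $C=\operatorname{conv}\{z\in Z:g(z)<\omega\}$. For $x\in S$, the ball $(1-2c)x+2c(o+cA)$ lies in $Q$ and has radius $2\eta$. By convexity $g<\omega$ on it, so it meets $C$. Thus $x$ is within distance $4dc$ of $C$. In particular, if $C$ is empty then so is $S$.

Since $C$ contains no ball of radius $c$, John's theorem puts it in a slab of width $2dc$. So $S$ lies in a known slab of width $10dc$. Replace $Q$ by its intersection with this slab and repeat. For small $c$ this at least halves the volume of $Q$. By (a), $1\le\operatorname{vol}Q=O(m)$ whenever $A$ is fat. Hence there are $O(\log m)$ repetitions, each with $O(1)$ evaluations.

**Exploring outwards.** Let $P=\operatorname{conv}S$, and define $E(x)$ and $v(x)$ with respect to $P$. We have $P\cap\mathbb Z^d=S$ and $V=\operatorname{vol}P=O(m)$. With $A_o=cA$,
$$o+A_o\subseteq P\subseteq o+\kappa A_o .$$
If $A_o$ is not fat, we finish by (b). Otherwise we choose *centres* $x$, each with a known body $A_x=-A_x$ satisfying
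$$A_x\subseteq E(x)\subseteq\kappa A_x.\tag{A.3}$$
A centre is called fat if its body is fat. Throughout, $R\subseteq P$ denotes the convex hull of the points found so far to be in $S$.

Round $0$ has the single centre $o$. In each later round we repeat the following step as long as possible. Choose a point $y$ which lies in $x+\frac15A_x$ for a fat centre $x$ of an earlier round, and which lies in $x'+\frac1{10}A_{x'}$ for no centre $x'$ chosen so far. Make $y$ a centre, with
$$A_y=(R-y)\cap(y-R).$$

At the end of every round, including round $0$, take a net of $x+\kappa A_x$ for each new fat centre $x$. Evaluate $g$, in one batch, at all net points lying in $B$.

We stop after round $L=\lceil C'\log m\rceil$, where $C'$ is a large constant. Then we use (b), in parallel, to find $S\cap(x+7\kappa^2A_x)$ for every centre $x$ which is not fat. The output is $R\cap\mathbb Z^d$. There are $O(\log m)$ batches in all.

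**The invariant.** Let $x$ be a fat centre satisfying (A.3). Its net points in $x+E(x)$ are integer points of $P$, so they belong to $S$. By (c), after its round we have
$$R\supseteq x+\tfrac45E(x).\tag{A.4}$$
If a new centre $y$ lies in $x+\frac15A_x$, then (A.4) and (A.2) give $A_y\supseteq\frac35E(x)\supseteq\frac12E(y)$. Also $A_y\subseteq E(y)$, since $R\subseteq P$. So (A.3) holds for $y$.

**The number of evaluations.** For such $x$ and $y$, (A.2) and (a) give
$$v(y)\ge(4/5)^d\operatorname{vol}A_x\ge1.$$
The set $y+7\kappa^2A_y$ lies in a translate of a constant multiple of the fat body $A_x$. It therefore contains $O(\operatorname{vol}A_x)=O(v(y))$ integer points. So every centre $y$, fat or not, costs $O(v(y)^\phi)$ evaluations. This also holds for $o$, which is fat.

Put $\gamma=1/(30\kappa)$. We claim that the sets $x+\gamma E(x)$, over all centres $x$, are disjoint. Suppose those of $x$ and of a later centre $y$ meet. Applying (A.2) twice at a common point gives $E(y)\subseteq\frac{1+\gamma}{1-\gamma}E(x)\subseteq2E(x)$. Then $y\in x+3\gamma E(x)\subseteq x+\frac1{10}A_x$, contrary to the choice of $y$.

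By (A.2), $v\le2^dv(x)$ on $x+\gamma E(x)$. So (A.1) shows that there are $O((V/2^i)^{\theta_d})$ centres with $2^i\le v(x)<2^{i+1}$. In particular every round terminates. Since $\phi<\theta_d$, the total cost is
$$O\Big(\sum_{i\ge0}(V/2^i)^{\theta_d}\,2^{i\phi}\Big)=O(V^{\theta_d})=O(m^{\theta_d}).$$

**Correctness.** It remains to show that every $z\in S$ ends up in $R$. Define
$$y_1=o+\frac{z-o}{5\kappa},\qquad y_{i+1}=y_i+\frac{z-y_i}{60\kappa^2}.$$
Write $y_i=o+\lambda_i(z-o)$, so that $1/(5\kappa)\le\lambda_i<1$. Both points $y_i\pm\lambda_i(z-y_i)$ lie on the segment from $o$ to $z$. Therefore $z-y_i\in5\kappa E(y_i)$.

Since $y_1\in o+\frac15A_o$, after round $1$ there is a centre $x_1$ with $y_1\in x_1+\frac1{10}A_{x_1}$. Suppose that after round $i$ we have $y_i\in x_i+\frac1{10}A_{x_i}$ for some centre $x_i$. By (A.2) and (A.3), $z-y_i\in6\kappa^2A_{x_i}$. There are two cases.

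* If $x_i$ is not fat, then $z\in x_i+7\kappa^2A_{x_i}$, and $z$ is found in the final step.
* If $x_i$ is fat, then $y_{i+1}\in x_i+\frac15A_{x_i}$. So for $i<L$ the supposition holds again after round $i+1$.

We are left with the case where $x_L$ is fat. The symmetric body $E(x_L)$ lies in $2dA$ and has volume at least $1$, while $\operatorname{vol}A=O(m)$. Its width in every direction, in the norm of $A$, is therefore $\Omega(1/m)$. So it contains a ball of radius $\Omega(1/m)$ about the origin.

On the other hand, $z-y_L$ has norm at most $2d\,(1-1/(60\kappa^2))^{L-1}$. For large $C'$ this gives $z-y_L\in\frac12E(x_L)$. Thus $z\in x_L+\frac35E(x_L)$, which is contained in $R$ by (A.4). ∎

## B Proof of Lemma 4.2

Put $\rho=c\,M^{-1/(r+1)}$, where $c>0$ is a small constant depending on $r$. For large $M$, every admissible box has $\rho a_i\ge\ln M$ for all $i$. Call an integer point $\alpha$ of such a box *bad* if there is a nonzero $w\in\mathbb Z^r$ with
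$$|w_i|\le2\rho\alpha_i\ \text{ for all }i,\qquad\Big|\sum_iw_i/\alpha_i\Big|\le\rho^2.\tag{B.1}$$

We first show that at most half of the points of a box are bad. Fix $w$, and let $h=\max_i|w_i|/a_i$ be attained at $i$. Only $h\le4\rho$ is relevant. As $\alpha_i$ runs through $[a_i,2a_i)$, the quotient $w_i/\alpha_i$ moves monotonically, in steps of size at least $h/(4a_i)$. So the fraction of points of the box satisfying (B.1) for this $w$ is at most
$$\frac1{a_i}+\frac{8\rho^2}h\le\frac{12\rho^2}h .$$

We now sum $1/h$ over the vectors $w$ for which the maximum is attained at $i$. Fix an index $l\ne i$. Given $w_i$, there are at most $1+2ha_l$ choices of $w_l$, and at most $9\rho a_k$ choices of each remaining $w_k$. Furthermore,
$$\sum_{1\le|w_i|\le4\rho a_i}\Big(\frac{a_i}{|w_i|}+2a_l\Big)=O(a_i\ln M+\rho a_ia_l)=O(\rho a_ia_l).$$
Hence $\sum_w1/h=O(\rho^{r-1}M)$. The fraction of bad points is $O(\rho^{r+1}M)=O(c^{r+1})$, which is at most $\frac12$ for small $c$.

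The admissible boxes thus contain at least $\nu M/2$ points which are not bad. On all of them, $\sum_i\ln\alpha_i$ lies in one interval of length $r\ln2$. By the pigeonhole principle, there is a set $\mathcal T_0$ of $\Omega(\nu M\rho^2)=\Omega(\nu M^\theta)$ such points on which this sum varies by at most $\rho^2$.

Let $\alpha,\beta\in\mathcal T_0$ be distinct. Put $u_i=\beta_i/\alpha_i-1>-1$, and suppose that $\sum u_i\le0$. Then
$$-\rho^2\le\sum_i\ln(1+u_i)\le\sum_iu_i\le0.$$
So the nonnegative terms $u_i-\ln(1+u_i)$ sum to at most $\rho^2$. Since $u-\ln(1+u)\ge\frac14\min(u^2,1)$ for $u>-1$, and $\rho<\frac12$, we get $|u_i|\le2\rho$ for all $i$. Thus $w=\beta-\alpha$ satisfies (B.1), although $\alpha$ is not bad. This contradiction shows that $\sum_i\beta_i/\alpha_i>r$. ∎
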